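# Support Recovery by Covariance Matching With Arbitrarily Correlated Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact support recovery from multiple measurement vectors when the number $K$ of sources may far exceed the number $m$ of sensors and the noise covariance is unknown. Existing guarantees in this regime need independent or nearly orthogonal columns. We allow any $m\times N$ design $A=B+\sqrt\gamma\,G$, where $G$ is standard Gaussian and $B$ is arbitrary. We prove an exact recovery guarantee for a reweighted covariance matching Lasso in which $B$ enters only through one bulk eigenvalue of the covariance.

In particular, let the rows be Gaussian with any correlation matrix whose eigenvalues are at least $\gamma$. If $K+\gamma m+\mathrm{SNR}^{-1}\lesssim\gamma m^2/(\ln N\ln m)$, then order $m+(K+\mathrm{SNR}^{-1})^2\ln N/(\gamma m)^2$ snapshots suffice. For $K\gtrsim m$, no estimator can improve the second term. We also show that, over all such correlation matrices, the worst-case number of sources identified by non-negative covariance matching is $m+\gamma m^2$, up to logarithms.

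*Keywords:* Support recovery, covariance matching, non-negative Lasso, correlated design, Khatri–Rao product, smoothed analysis

## 1. Introduction

An array of $m$ sensors measures $m^2$ real second moments, so it can locate far more than $m$ uncorrelated sources [2]. Owrang, Bresler and Jansson [1] built a model selection method on this fact. Their COM-Lasso fits the sample covariance by a non-negative Lasso, weights the fit as in covariance matching [3], and projects out an unknown noise covariance. Its guarantee is conditional on an irrepresentable-type condition. In their experiments it was barely affected by strong correlation between the columns, while the unweighted Lasso of [2] broke down. They left open a proof of this robustness and the proper growth rate of the number $L$ of snapshots.

Other work does not settle these questions. Coherence arguments [2] stop at $K=O(m)$, and subspace methods [4] need $K<m$. For independent spherical columns, Fengler et al. [5, 6] reach $K\asymp m^2/\ln^2(N/K)$ through a restricted isometry property. They obtain small relative error by a convex program when $L\gg K$, and exact recovery from $(K/m)^2$ snapshots, up to logarithms, by combinatorial search. Ramesh et al. [7] obtain the order $(K/m)^2\ln N$ with a fresh i.i.d. design for each snapshot.

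For a single measurement vector, correlated Gaussian designs are covered by [8], but only for $K<m$. Smoothed analysis gives inverse polynomial bounds on the singular values of Khatri–Rao products [9, 10]. Those bounds do not yield a recovery algorithm when $N>m^2$.

Here we treat every design that has an independent Gaussian component, whatever the rest of it is. This includes all Gaussian designs with non-singular column covariance and all randomly perturbed deterministic dictionaries. The main step is a restricted eigenvalue inequality for the whitened Khatri–Rao product that needs no incoherence. We combine it with the multi-stage relaxation of Zhang [11] and then prove converse results. The use of a spectral transformation to help the Lasso appears, for ordinary regression, in [12, 13].

## 2. Method

### 2.1. Data Model and Problem Formulation

We observe two batches of $L$ independent snapshots
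$$y(t)=Ax(t)+\Sigma^{1/2}\epsilon(t),$$
where $x(t)\sim\mathcal{CN}(0,P)$ and $\epsilon(t)\sim\mathcal{CN}(0,I)$ are independent and $P=\operatorname{diag}(p)$. The goal is to find $S=\operatorname{supp}(p)$. Let $K=|S|\ge1$, $p_{\min}=\min_{i\in S}p_i$, and $N\ge m\ge2$. The known design is
$$A=B+\sqrt\gamma\,G\in\mathbb C^{m\times N},\tag{1}$$
where $G$ has i.i.d. $\mathcal{CN}(0,1)$ entries. The quantities $B$, $p$ and $\Sigma$ are fixed before $G$ is drawn. The estimator is not given $B$ or $\gamma$.

The unknown $\Sigma\succeq0$ lies in a known, fixed real space $\mathcal Q$ of Hermitian matrices, of one of two kinds.

- **(N1)** $\mathcal Q$ is any space of dimension at most $m$. Examples are white, diagonal, circulant and real Toeplitz noise.
- **(N2)** $\mathcal Q$ consists of all block diagonal matrices with two blocks of size $m/2$. This two-subarray model [14] has $m^2/2$ free parameters.

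Let $X^\flat=X$ under (N1), and let $X^\flat$ be the block diagonal part of $X$ under (N2). This map preserves the semidefinite order, and $X\preceq2X^\flat$ for $X\succeq0$.

We write $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^HY$, $\|\cdot\|$ for the Euclidean and operator norms, and $\Lambda_k$ for the $k$-th largest eigenvalue. The letters $c,C$ denote positive absolute constants. In hypotheses, $c$ is sufficiently small and $C$ is sufficiently large.

### 2.2. The Whitened Covariance Model

Put $\mathcal A(q)=\sum_jq_ja_ja_j^H$, so that $y(t)$ has covariance $R=\mathcal A(p)+\Sigma$. Call a number $\rho$ *admissible* if
$$\rho\ \ge\ \Lambda_{\lceil m/8\rceil}(BPB^H+\Sigma)+\gamma\big(\|p\|_1+m\|p\|_\infty\big),\tag{2}$$
and define the *effective number of sources*
$$K_*=\frac{\rho}{\gamma\,p_{\min}}.$$
Always $K_*\ge K+m$. For $B=0$, $\gamma=1$, equal powers and white noise, one can take $K_*=K+m+\mathrm{SNR}^{-1}$.

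For a weight matrix $\Omega\succ0$, define
$$\|X\|_\Omega=\min_{Q\in\mathcal Q}\|\Omega^{-1/2}(X+Q)\Omega^{-1/2}\|_F,\qquad w_j=a_j^H\Omega^{-1}a_j,\qquad w(I)=\sum_{j\in I}w_j.$$

**Theorem 1.** *Let $\rho$ be admissible and $m\ge C\ln N$. With probability at least $1-N^{-2}$, the following holds for every $\Omega$ with*
$$\tfrac12(I+R^\flat/\rho)\preceq\Omega\preceq2(I+R^\flat/\rho).\tag{3}$$
*We have $w_j\ge c\gamma m$ for all $j$. Moreover, if $T\subset[N]$ satisfies*
$$A_TA_T^H\preceq\frac{c\,\gamma m^2}{\ln N\ln m}\,\Omega,\tag{4}$$
*then for all $h\in\mathbb R^N$ and $\theta>0$,*
$$\sum_{j\in T,\ |h_j|>\theta}w_j|h_j|\ \le\ \frac{C_1\|\mathcal A(h)\|_\Omega^2}{\gamma m\theta}+\frac14\sum_{j\notin T}w_j|h_j|,\tag{5}$$
*where $C_1$ is an absolute constant.*

The proof is in the Appendix. The theorem shows what the weighting contributes. Since $A_SA_S^H\preceq R/p_{\min}\preceq4\gamma K_*\Omega$, the true support satisfies (4) as soon as $K_*\ll m^2/(\ln N\ln m)$. A direction shared by many active columns is strong in $R$, so the weight suppresses it. Nothing is required of the columns outside $T$.

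### 2.3. Reweighted Covariance Matching Based Non-negative Lasso

Let $\hat R_1,\hat R_2$ be the sample covariances of the two batches. Set
$$\Omega=I+\hat R_1^\flat/\rho,\qquad\lambda=C_0\rho\sqrt{\ln N/L},$$
with $C_0$ a large absolute constant. For $F\subset[N]$, consider the convex program
$$\min_{q\ge0}\ \frac12\|\hat R_2-\mathcal A(q)\|_\Omega^2+\lambda\sum_{j\notin F}w_jq_j\qquad\text{subject to }\ \mathcal A(q)\preceq4\hat R_1.\tag{6}$$

For $F=\emptyset$ and (N1), this differs from COM-Lasso in three ways. The weight is diagonally loaded and comes from a separate batch. The columns are normalized before the noise is projected out. Finally, the fitted signal covariance is capped, which forces falsely selected columns to obey (4) as well.

We solve (6) repeatedly, because a single Lasso need not have the right support. For instance, take $\Omega=I$, $\mathcal Q=\{0\}$ and two active real unit columns at an acute angle $\varphi$. Their bisector has irrepresentable coefficient $(1+\cos\varphi)/(1+\cos^2\varphi)>1$.

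**Algorithm 1** (inputs: $A$, $\mathcal Q$, $\rho$ and the data)

1. Set $\tau=4\rho/\min_jw_j$.
2. Set $F=\emptyset$ and repeat the following $\lceil4\log_2m\rceil$ times.
   - Find a solution $\hat p$ of (6), and put $F'=\{j:\hat p_j>\tau\}$.
   - If $F'=F=\operatorname{supp}(\hat p)$, return $F$ and $\hat p$. Otherwise replace $F$ by $F'$.
3. Halve $\tau$ and go to step 2.

### 2.4. Exact Support Recovery When $L$ Is Finite

**Theorem 2.** *Let $B$ be arbitrary and $\rho$ admissible. Suppose that*
$$K_*\le\frac{c\,m^2}{\ln N\ln m},\qquad L\ge C\Big(m+\frac{K_*^2\ln N}{m^2}\Big).\tag{7}$$
*Then, with probability at least $1-1/N$, Algorithm 1 returns $S$ after $O(\ln^2m)$ convex programs. Its estimate $\hat p$ equals the weighted least squares estimate computed with $S$ known, and*
$$\|\hat p-p\|_\infty\le\frac{C\rho}{\gamma m}\sqrt{\frac{\ln N}L}.$$

*Proof.* Replacing $(A,p)$ by $(A/\sqrt\gamma,\gamma p)$, we may assume $\gamma=1$. Since $K_*\ge m$, condition (7) gives $m\ge C\ln N$.

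By fact (F3) of the Appendix, $R/2\preceq\hat R_1\preceq2R$ except with probability $2e^{-m}$. Then (3) holds, $\hat R_1\preceq2\rho\Omega$ and $R\preceq4\rho\Omega$. Condition on a design and a first batch for which these bounds and Theorem 1 hold.

*The oracle estimate.* Let $\Pi$ be the orthogonal projection onto the complement of $\Omega^{-1/2}\mathcal Q\Omega^{-1/2}$. Put
$$\phi_j=\Pi(\Omega^{-1/2}a_ja_j^H\Omega^{-1/2}),\qquad e=\Pi\big(\Omega^{-1/2}(\hat R_2-R)\Omega^{-1/2}\big),$$
and $\Phi h=\sum_jh_j\phi_j$. The loss in (6) is $\frac12\|\Phi(p-q)+e\|_F^2$, and $\|\phi_j\|_F\le w_j$.

For a fixed Hermitian $M$, the variable $\langle M,e\rangle$ is an average of $L$ centered Gaussian quadratic forms. Their common matrix has Frobenius norm at most $4\rho\|M\|_F$. By (F2),
$$|\langle M,e\rangle|\le\tfrac\lambda2\|M\|_F\tag{8}$$
except with probability $2N^{-4}$.

Apply (5) with $T=S$, $\theta=1/2$, and any $h$ supported on $S$ with $h_i=1$. It shows that $\phi_i$ has distance at least $c\sqrt{mw_i}\ge cm$ from the span of the other active $\phi$'s. Thus $(\phi_i)_{i\in S}$ is linearly independent, and its dual basis has norms at most $C/m$.

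Let $p^\circ$ be the least squares fit supported on $S$, and let $r^\circ$ be its residual. Apply (8) to the dual basis, and to the components of $\phi_j$, $j\notin S$, orthogonal to the active span. Except with probability $2N^{-3}$,
$$\|p^\circ-p\|_\infty\le\frac{C\lambda}m\le\frac{p_{\min}}4,\qquad|\langle\phi_j,r^\circ\rangle|\le\frac\lambda2w_j\quad(j\notin S).\tag{9}$$
Also $\langle\phi_i,r^\circ\rangle=0$ for $i\in S$. Since $0\le p^\circ\le2p$, the vector $p^\circ$ is feasible in (6).

*One iteration.* Suppose $\tau\ge p_{\min}/4$. The current $F$ is empty or comes from thresholding a feasible vector, so $A_FA_F^H\preceq16\hat R_1/p_{\min}$. Hence $T=S\cup F$ satisfies $A_TA_T^H\preceq36K_*\Omega$, and (4) holds.

Let $D=S\triangle F$, $h=\hat p-p^\circ$ and $M_{\rm out}=\sum_{j\notin T}w_j|h_j|$. Compare the objective at $\hat p$ and at $p^\circ$. Using (9) and $h_j\ge0$ outside $S$, we get
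$$\tfrac12\|\Phi h\|_F^2+\tfrac\lambda2M_{\rm out}\le\lambda\sum_{j\in D}w_j|h_j|.\tag{10}$$
Take $\theta=4C_1\lambda/m$, which is at most $p_{\min}/40$ by (7). Let $M_\theta$ be the left side of (5). Then
$$M_\theta\le\frac{\|\Phi h\|_F^2+\lambda M_{\rm out}}{4\lambda},\qquad\sum_{j\in D}w_j|h_j|\le\theta w(D)+M_\theta.$$
Substituting in (10) gives
$$\|\Phi h\|_F^2+\lambda M_{\rm out}\le4\lambda\theta\,w(D).\tag{11}$$
Therefore $M_\theta+M_{\rm out}\le5\theta w(D)$, and
$$w\big(\{j:|h_j|\ge p_{\min}/4\}\big)\le\tfrac12w(D).\tag{12}$$

*Termination.* If the algorithm stops while $\tau\ge p_{\min}/4$, every $j\in D$ has $|h_j|\ge p_{\min}/4$. By (12), $D$ is then empty, so the output is $S$.

For $i\in S$ we have $p_iw_i\le4\rho$. The initial $\tau$ thus lies between $p_{\min}$ and $C\rho/m\le mp_{\min}$. Unless the algorithm has stopped, $\tau$ enters $[p_{\min}/4,p_{\min}/2]$ after $O(\ln m)$ halvings.

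For this $\tau$, every $j\in S\triangle F'$ has $|h_j|\ge p_{\min}/4$. By (12), $w(D)$ is at least halved in each iteration. It starts at $w(S)\le4mK_*\le m^3$, and every $w_j\ge1$. So $F=S$ before the last repetition. Then (11) and linear independence give $\hat p=p^\circ$, and the algorithm stops. The error bound is (9). $\square$

The theorem places no bound on the norm, rank or coherence of $B$. Inactive columns may be nearly parallel to active ones, or to linear combinations of them. The columns of $B$ outside $S$ do not appear in the hypotheses at all.

## 3. Choice of $\rho$

Let $\mathcal C_\gamma$ be the set of $N\times N$ matrices $\Gamma\succeq\gamma I$ with unit diagonal. Suppose the rows of $A$ are i.i.d. $\mathcal{CN}(0,\Gamma)$ with $\Gamma\in\mathcal C_\gamma$. Then (1) holds with an independent $B$ whose rows have covariance $\Gamma-\gamma I$, and we may condition on $B$.

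**Corollary 1.** *For such a design, let the active powers lie in $[p_{\min},2p_{\min}]$, and put $\sigma^2=\operatorname{tr}\Sigma/m$ and $\mathrm{SNR}=p_{\min}/\sigma^2$. Theorem 2 holds, with probability at least $1-2/N$, for $\rho=\gamma p_{\min}K_*$ and*
$$K_*=C\Big(m+\frac{K+\mathrm{SNR}^{-1}}\gamma\Big).\tag{13}$$
*If $K<m/16$ or $\operatorname{rank}(\Gamma-\gamma I)<m/16$, it also holds with*
$$K_*=C\Big(m+K+\frac{\mathrm{SNR}^{-1}}\gamma\Big).\tag{14}$$

*Proof.* Except with probability $Ne^{-cm}$, all $\|b_j\|^2\le2m$. The eigenvalue in (2) is at most $8/m$ times the trace, hence at most $C(Kp_{\min}+\sigma^2)$. This gives (13). In the second case $BPB^H$ has rank below $m/16$. By Weyl's inequality the eigenvalue is then at most $16\sigma^2$, which gives (14). $\square$

The experiments of [1] use equal correlations $\mu$, so that $\gamma=1-\mu$ and $\Gamma-\gamma I$ has rank at most one. By (14), the only cost of this correlation is a factor $1-\mu$ in the SNR. Take $L\asymp m\ln m$ as in [1], a fixed SNR, and $N$ polynomial in $m$. Then Algorithm 1 recovers order $m^{3/2}$ sources, even when $1-\mu$ is only of order $m^{-3/2}$.

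## 4. Converse Results

We first determine how many sources the correlation permits. Call $S$ *identifiable* if every $q\ge0$ supported on $S$ is the only non-negative solution $q'$ of $\mathcal A(q')=\mathcal A(q)$. When this fails, no criterion that sees the powers only through the fitted covariance can always single out the truth. This applies to non-negative least squares and to the likelihood over non-negative powers, even with known noise and $L=\infty$.

**Theorem 3.** *Let $m\ge C\ln N\ln m$, and let $A$ have i.i.d. $\mathcal{CN}(0,\Gamma)$ rows.*

*(i) If $K\le c\big(m+\gamma m^2/(\ln N\ln m)\big)$, then for every $\Gamma\in\mathcal C_\gamma$, each fixed $S$ of size $K$ is identifiable with probability at least $1-1/N$.*

*(ii) If $\gamma\le1/3$, $K\ge C(m+\gamma m^2)$ and $N\ge K+Cm^2$, there are $\Gamma\in\mathcal C_\gamma$ and $S$ of size $K$ such that $S$ is not identifiable with probability at least $0.9$.*

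Next we turn to the snapshots. Let $E_n=(1-\gamma)\mathbf 1\mathbf 1^T+\gamma I_n$.

**Theorem 4.** *Let $K\ge Cm$ and $N\ge4K$. Let the active powers be equal and known, and let $\Sigma=\sigma^2I$ be known. Consider either of the cases*

*(a) $\Gamma=E_N$ and $J=K+\mathrm{SNR}^{-1}/\gamma$;*

*(b) $\Gamma=E_{\lceil N/2\rceil}\oplus I_{\lfloor N/2\rfloor}$ and $J=(K+\mathrm{SNR}^{-1})/\gamma$.*

*If $J\le m^2$, there is a distribution on supports of size $K$ under which every estimator using at most $cJ^2\ln N/m^2$ snapshots fails with probability at least $1/2$.*

Both proofs are in the Appendix. In case (a), $J$ has the order of (14), and in case (b) it has the order of (13). The second term of the snapshot bound in (7) is therefore optimal up to a constant, in all of $K$, $m$, $N$, $\gamma$ and the SNR. This holds for the design of [1] and in the worst case over $\mathcal C_\gamma$.

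## 5. Conclusion

Weighted covariance matching tolerates arbitrary dependence between columns, provided each column has an independent Gaussian part. If that part has relative energy $\gamma$, the worst-case number of identifiable sources is $m+\gamma m^2$ up to logarithms. Algorithm 1 uses the optimal order of snapshots in the worst case whenever that order exceeds $m$.

The guarantee is for Algorithm 1, not for the unmodified COM-Lasso. We have not removed the requirement $L\gtrsim m$, which [1] also imposes, or the logarithmic gap in Theorem 3. Noise models outside (N1) and (N2) remain open, as do SNRs so low that the first condition in (7) fails.

## 6. Appendix

We use three standard facts [15], which hold for real and complex standard Gaussian vectors $g$ and all $x>0$.

- **(F1)** If $\psi$ is $\ell$-Lipschitz, then $\psi(g)\le\mathbb E\psi(g)+C\ell\sqrt x$ except with probability $e^{-x}$.
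- **(F2)** A quadratic form in $g$ with matrix $M$ is within $C(\|M\|_F\sqrt x+\|M\|x)$ of its mean except with probability $2e^{-x}$.
- **(F3)** Let $G$ be an $m\times k$ standard Gaussian matrix and $D$ a fixed matrix. Then $\|GD\|\le C(\|D\|_F+\sqrt m\|D\|)$. If $k\ge Cm$, then $\frac k2I\preceq GG^H\preceq2kI$. Each statement fails with probability at most $2e^{-m}$.

The following lemma treats one off-diagonal block of $\mathcal A(h)$ and one level set of $h$.

**Lemma 1.** *Let $m/4\le n\le m$. Fix $u_j\in\mathbb C^m$ with $\|u_j\|^2\ge m/8$ and $\beta_j\in\mathbb C^n$, for $j\in[N]$. Fix a real subspace $\mathcal V\subset\mathbb C^{n\times m}$ of dimension at most $7n/4$. Let $v_j=\beta_j+g_j$ with independent $g_j\sim\mathcal{CN}(0,I_n)$, and put*
$$d(h)=\min_{V\in\mathcal V}\Big\|\sum_jh_jv_ju_j^H-V\Big\|_F.$$
*With probability at least $1-N^{-3}$, the following holds for all $I$ with $\|U_I\|^2\le cm^2/\ln N$, all $t>0$, and all $h\in\mathbb R^N$ with $t\le|h_i|\le1.1t$ on $I$:*
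$$t\|U_I\|_F^2\le\frac{C\|U_I\|_F}{\sqrt m}\,d(h)+\frac{C\sqrt{\ln N}}m\sum_j|h_j|\big(\|v_j\|+\|g_j\|\big)\|U_I^Hu_j\|.\tag{15}$$
*Here $U_I$ has columns $u_i$, $i\in I$.*

*Proof.* By homogeneity take $t=1$. Fix $I$ of size $k\ge1$ and a $k\times k$ diagonal sign matrix $X$. Condition on $g_j$ for $j\notin I$.

Write $G=[g_i]_{i\in I}$, $U=U_I$, $f=\|U\|_F$ and $x=20k\ln N$. Since $f^2\ge mk/8$,
$$x\|U\|^2\le\delta^2mf^2,\tag{16}$$
where the constant $\delta$ can be made as small as we wish. Let $\mathcal H$ be the cube of diagonal matrices $H$ for which the diagonal entries of $XH$ lie in $[1,1.1]$.

*A test matrix.* In the real space $\mathbb C^{n\times k}$, let $\Pi_0$ be the orthogonal projection onto the complement of $\{VUX:V\in\mathcal V\}$. Define
$$W=(\Pi_0G)XU^H.$$
For every $Y$ we have $\langle W,Y\rangle=\langle\Pi_0G,YUX\rangle$. In particular, $W$ is orthogonal to $\mathcal V$.

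We have $\mathbb E\|W\|_F^2\le nf^2$ and $\mathbb E\|GHU^H\|_F^2\le1.21nf^2$. Both norms are $1.1\|U\|$-Lipschitz in $G$. Apply (F1) and (16) to $W$ and to the $2^k$ vertices of $\mathcal H$. By convexity,
$$\|W\|_F\le2\sqrt mf,\qquad\|GHU^H\|_F\le2\sqrt mf\quad(H\in\mathcal H).\tag{17}$$

*Its correlation with the random part.* We have $\langle W,GHU^H\rangle=\langle\Pi_0G,GM\rangle$ with $M=HU^HUX$. As a real linear map, right multiplication by $M$ has

- trace $2n\operatorname{tr}M\ge2nf^2$;
- operator norm at most $1.1\|U\|^2\le1.1f^2$;
- Frobenius norm at most $1.1\sqrt{2n}\,\|U\|f$.

The real coordinates of $G$ have variance $1/2$, and $I-\Pi_0$ has rank at most $7n/4$. Hence
$$\mathbb E\langle W,GHU^H\rangle\ge\Big(1-0.55\cdot\frac74\Big)nf^2\ge\frac{mf^2}{107}.$$
By (F2) and (16), the deviation from the mean is at most $C\delta mf^2$. Checking the vertices and using linearity in $H$, we get
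$$\langle W,GHU^H\rangle\ge mf^2/200\quad(H\in\mathcal H).\tag{18}$$

*Its correlation with the rest.* Let $\bar v_j=\beta_j$ for $j\in I$ and $\bar v_j=v_j$ otherwise. Put
$$Z(h)=\sum_jh_j\bar v_ju_j^H,\qquad\sigma_j=\|\bar v_j\|\,\|U^Hu_j\|,\qquad s(h)=\sqrt{\ln N}\sum_j|h_j|\sigma_j.$$
For a small constant $\eta\le1$, consider the set
$$\mathcal Z=\big\{Z(h):\ s(h)\le\eta mf^2,\ \operatorname{dist}(Z(h),\mathcal V)\le3\sqrt mf\big\}.$$
It does not depend on $G$.

Each $\langle W,\bar v_ju_j^H\rangle$ is a centered Gaussian variable of variance at most $\sigma_j^2$. The expected maximum of $N$ absolute standard Gaussians is at most $C\sqrt{\ln N}$. Hence
$$\mathbb E\sup_{Z\in\mathcal Z}|\langle W,Z\rangle|\le C\eta mf^2.$$
Because $W\perp\mathcal V$, this supremum is $3\sqrt mf\|U\|$-Lipschitz in $G$. By (F1) and (16),
$$\sup_{Z\in\mathcal Z}|\langle W,Z\rangle|\le C(\eta+\delta)mf^2.\tag{19}$$

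*Conclusion.* Statements (17)–(19) fail with total probability at most $4\cdot2^ke^{-x}$. There are at most $(2N)^k$ pairs $(I,X)$ of size $k$. Summing over $k$, the statements hold for all pairs except with probability $N^{-3}$.

Now let $h$ be as in the lemma, with signs $X$ on $I$, and put $H=\operatorname{diag}(h_I)$. Suppose that $d(h)\le\eta\sqrt mf$ and $s(h)\le\eta mf^2$. Since
$$\sum_jh_jv_ju_j^H=Z(h)+GHU^H,$$
(17) shows that $Z(h)\in\mathcal Z$. Then (17)–(19) give
$$mf^2/200\le\|W\|_F\,d(h)+|\langle W,Z(h)\rangle|\le C(\eta+\delta)mf^2.$$
This is false for small $\eta$ and $\delta$. Therefore
$$\eta f^2\le f\,d(h)/\sqrt m+s(h)/m,$$
and (15) follows from $\|\bar v_j\|\le\|v_j\|+\|g_j\|$. $\square$

**Proof of Theorem 1.** Assume $\gamma=1$. We replace $\Omega$ by a deterministic weight, apply Lemma 1 to at most three blocks, and sum over level sets.

*A deterministic weight.* Let $R_B=BPB^H+\Sigma$. Obtain $\bar\Omega$ from $R_B^\flat/\rho$ by raising every eigenvalue below $1$ to $1$.

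By (F3) and (2), $\|GPG^H\|\le C\rho$. Also
$$R\preceq2R_B+2GPG^H,\qquad R_B\preceq2R+2GPG^H.$$
So every $\Omega$ in (3) satisfies $c\bar\Omega\preceq\Omega\preceq C\bar\Omega$. The two weights give the same $w_j$ and the same seminorm up to constant factors. It therefore suffices to prove the theorem for $\bar\Omega$, with an arbitrarily small constant in place of $1/4$.

From now on let $\tilde a_j=\bar\Omega^{-1/2}a_j$, $w_j=\|\tilde a_j\|^2$ and $\tilde{\mathcal Q}=\bar\Omega^{-1/2}\mathcal Q\bar\Omega^{-1/2}$.

*The blocks.* Let $\mathcal E$ be the eigenspace of $\bar\Omega$ for the eigenvalue $1$. We choose at most three pairs $(\Pi_s,\Pi_s')$ of orthogonal projections with $\Pi_s\Pi_s'=0$.

- Under (N1), $\dim\mathcal E\ge7m/8$ by (2). Take three orthogonal subspaces of $\mathcal E$ of dimension $\lfloor7m/24\rfloor$. Let $\Pi_s$ project onto the sum of the two other than the $s$-th, and let $\Pi_s'=I-\Pi_s$.
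- Under (N2), interlacing shows that $\mathcal E$ meets each half of the array in dimension at least $3m/8$. Let $\Pi_s$ project onto this part of the $s$-th half, and let $\Pi_s'$ project onto the whole other half.

In both cases, since $m$ is large, the following hold:

- $\sum_s\Pi_s'\succeq I$;
- $n_s=\operatorname{rank}\Pi_s\ge m/4$;
- $\mathcal V_s=\Pi_s\tilde{\mathcal Q}\Pi_s'$ has real dimension at most $7n_s/4$;
- the range of $\Pi_s'$ contains a subspace of $\mathcal E$ of dimension at least $m/4$.

Put $u_j^s=\Pi_s'\tilde a_j$ and $v_j^s=\Pi_s\tilde a_j=\Pi_sb_j+\Pi_sg_j$. For each $s$, the vectors $u_j^s$ are independent of $\Pi_sG$.

A non-central chi-square variable stochastically dominates a central one. So, except with probability $CNe^{-cm}$, we have $\|u_j^s\|^2\ge m/8$ and $\|g_j\|^2\le2m$ for all $j$ and $s$. In particular $w_j\ge m/8$, which is the first claim, and $\|v_j^s\|+\|\Pi_sg_j\|\le C\sqrt{w_j}$.

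Apply Lemma 1 for each $s$, conditionally on the $u_j^s$. All the excluded events together have probability at most $N^{-2}$. Let $T$ satisfy (4), and define
$$\varepsilon=\frac{\|\tilde A_T\|\sqrt{\ln N}}m,\qquad\xi=\frac{\|\mathcal A(h)\|_{\bar\Omega}}{\sqrt m},\qquad z_j(I)^2=\sum_s\|(U_I^s)^Hu_j^s\|^2.$$
By (4), $\varepsilon^2\ln m$ is as small as we wish. For each block, $d(h)\le\sqrt m\,\xi$. Adding (15) over $s$ gives, for every $I\subset T$ on which $t\le|h_i|\le1.1t$,
$$t\,w(I)\le C\sqrt{w(I)}\,\xi+\frac{C\sqrt{\ln N}}m\sum_j|h_j|\sqrt{w_j}\,z_j(I).\tag{20}$$
The quantity $z_j(I)^2$ is additive over disjoint sets $I$, and
$$z_j(T)^2\le3\|\tilde A_T\|^2w_j\quad(j\in[N]),\qquad\sum_{j\in T}z_j(I)^2\le3\|\tilde A_T\|^2w(I).\tag{21}$$

*Summing the levels.* Let $T_0=\{j\in T:|h_j|\le\theta\}$. Define $M_\theta$ and $M_{\rm out}$ as in Section 2.4, and put
$$\nu^2=\sum_{j\in T_0}w_jh_j^2,\qquad M=M_\theta+M_{\rm out},\qquad\zeta(I)=\frac{\sqrt{\ln N}}m\sum_{j\notin T_0}|h_j|\sqrt{w_j}\,z_j(I).$$
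By Cauchy–Schwarz and the second bound in (21), the indices in $T_0$ contribute at most $C\varepsilon\nu\sqrt{w(I)}$ to (20). The arithmetic–geometric mean inequality then gives
$$t\,w(I)\le C(\xi+\varepsilon\nu)^2/t+C\zeta(I).\tag{22}$$
By Cauchy–Schwarz and the first bound in (21), any $\ell$ disjoint subsets $I_1,\dots,I_\ell$ of $T$ satisfy
$$\sum_{r=1}^\ell\zeta(I_r)\le\sqrt{3\ell}\,\varepsilon M.\tag{23}$$

For $r\in\mathbb Z$, put $t_r=1.1^r\theta$ and $I_r=\{j\in T:t_r<|h_j|\le t_{r+1}\}$. The levels $r<0$ make up $\nu^2$, and the levels $r\ge0$ make up $M_\theta$.

In each of these two families, keep the $\ell=\lceil C\ln m\rceil$ consecutive levels that end at the highest non-empty one. A discarded entry is at most $m^{-3}$ times the largest entry of its family. Since $w(T)\le m^3$ and $w_j\ge1$, the retained levels carry at least half of $\nu^2$ and of $M_\theta$, respectively.

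For the retained $r<0$, multiply (22) by $t_r$ and sum. Using $\zeta(I_r)\le\sqrt3\,\varepsilon M$ and $\sum_{r<0}t_r\le C\theta$, we obtain
$$\nu^2\le C\ell(\xi^2+\varepsilon^2\nu^2)+C\varepsilon\theta M.$$
Since $\ell\varepsilon^2$ is small, this gives $\nu^2\le C\ell\xi^2+C\varepsilon\theta M$, and hence
$$(\xi+\varepsilon\nu)^2\le C\xi^2+C\varepsilon^3\theta M.$$

For the retained $r\ge0$, sum (22) itself. Using (23) and $\sum_{r\ge0}t_r^{-1}\le C/\theta$, we obtain
$$M_\theta\le C\xi^2/\theta+C\varepsilon\sqrt\ell\,(M_\theta+M_{\rm out}).$$
The factor $\varepsilon\sqrt\ell$ is as small as we wish. Moving the $M_\theta$ term to the left proves (5). $\square$

**Proof of Theorem 3.** *(i)* Apply Theorem 1 with unit powers on $S$, $\Sigma=0$, $\mathcal Q=\{0\}$ and $\Omega=I+R/\rho$. Choose $\rho$ from (14) if $K<m/16$, and from (13) otherwise. In both cases $T=S$ satisfies (4).

Let $q,q'$ be as in the definition of identifiability, and put $h=q'-q$. Then $\mathcal A(h)=0$, so
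$$\sum_jw_jh_j=\operatorname{tr}\big(\Omega^{-1}\mathcal A(h)\big)=0.$$
Also $h\ge0$ outside $S$. Letting $\theta\to0$ in (5), we find
$$\sum_{j\notin S}w_jh_j\le\sum_{j\in S}w_j|h_j|\le\frac14\sum_{j\notin S}w_jh_j.$$
Thus $h=0$.

*(ii)* Let $\gamma'=3\gamma$, $S=[K]$, and let $Z=[z_1,\dots,z_K]$ be a standard Gaussian $m\times K$ matrix. With independent $\chi_j\sim\mathcal{CN}(0,I_K/K)$, put
$$a_i=z_i+\sqrt{\gamma'}\,g_i\quad(i\in S),\qquad a_j=Z\chi_j+\sqrt{\gamma'}\,g_j\quad(j\notin S).$$
Given the $\chi_j$, the rows are i.i.d. Gaussian with covariance at least $\gamma'I$. With probability at least $0.99$, all $\|\chi_j\|^2\le2$. The variances are then at most $3$, so rescaling the columns gives a covariance in $\mathcal C_\gamma$. Rescaling does not affect identifiability.

Given $Z$ instead, the inactive columns are i.i.d. $\mathcal{CN}(0,\Xi)$ with $\Xi=ZZ^H/K+\gamma'I$. By (F3), $\Xi\succeq I/2$ with probability at least $0.99$.

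For Hermitian $Y$ with $\|Y\|_F=1$, the variable $\langle Y,a_ja_j^H-\Xi\rangle$ is then centered. Its standard deviation $\varsigma$ is at least $1/2$, and its fourth moment is at most $9\varsigma^4$. By Hölder's inequality, its positive part has mean at least $\varsigma/6$. By the Paley–Zygmund inequality, it exceeds $1/24$ with probability at least $1/144$.

By the $\varepsilon$-net theorem [16], $Cm^2$ i.i.d. points in $\mathbb R^{m^2}$ meet every half-space of probability at least $1/144$, with probability at least $0.99$. The convex hull of $\{a_ja_j^H:j\notin S\}$ therefore contains the Frobenius ball of radius $1/24$ around $\Xi$.

Finally,
$$\mathbb E\Big\|\frac1K\sum_{i\in S}a_ia_i^H-\Xi\Big\|_F^2=\frac{(2\gamma'+\gamma'^2)m^2}K.$$
By Markov's inequality, the average of the active $a_ia_i^H$ lies in that ball with probability at least $0.99$. It is then a non-negative combination of inactive terms, so $S$ is not identifiable. The four events hold together with probability at least $0.96$. Fixing suitable values of the $\chi_j$ completes the proof. $\square$

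**Proof of Theorem 4.** Write $p_0$ for the common power. In the correlated block, $a_j=b+\sqrt\gamma g_j$ for one Gaussian vector $b$.

Fix $K-1$ active indices. In case (b), divide them as evenly as possible between the two blocks. Choose the last active index uniformly among the remaining indices of the correlated block, of which there are at least $N/4$.

Let $R_0$ be the covariance without this last source. Let $\bar a$ and $\bar g$ be the means of $a_i$ and $g_i$ over the $K'\ge K/3$ fixed active indices in the correlated block.

With probability at least $0.9$,
$$R_0\succeq c\gamma p_0J\,I,\qquad\|\bar g\|^2\le Cm/K.\tag{24}$$
The second bound is Markov's inequality. For the first bound in case (a), use
$$\sum_ia_ia_i^H\succeq\gamma\sum_i(g_i-\bar g)(g_i-\bar g)^H$$
and apply (F3) to this Wishart matrix. In case (b), apply (F3) to the active columns of the uncorrelated block.

Since $R_0\succeq p_0K'\bar a\bar a^H$ and $b=\bar a-\sqrt\gamma\bar g$, (24) gives
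$$p_0\,b^HR_0^{-1}b\le\frac2{K'}+\frac{Cm}{KJ}\le\frac{Cm}J,\qquad\gamma p_0\,g_j^HR_0^{-1}g_j\le\frac{C\|g_j\|^2}J.\tag{25}$$
Here we used $J\le m^2\le mK$.

For covariances $R_1,R_2\succeq R_0$ with difference $\Delta$, the two Gaussian Kullback–Leibler divergences sum to
$$\operatorname{tr}(R_1^{-1}\Delta R_2^{-1}\Delta)\le\|R_0^{-1/2}\Delta R_0^{-1/2}\|_F^2.$$
Take $R_1=R_0+p_0a_ja_j^H$ and $R_2=R_0+p_0bb^H$, so that
$$\Delta=p_0\sqrt\gamma\,(bg_j^H+g_jb^H)+p_0\gamma\,g_jg_j^H.$$
By (25), the divergence averaged over $g_j$ is at most $Cm^2/J^2$.

The reference covariance $R_2$ does not depend on $j$. So, on the event (24), $L$ snapshots carry at most $CLm^2/J^2$ nats of information about the last index, given the design. By Fano's inequality, the probability of success is at most
$$0.1+\frac{CLm^2/J^2+\ln2}{\ln(N/4)}.$$
This is at most $1/2$ when $L\le cJ^2\ln N/m^2$. $\square$

## References

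[1] A. Owrang, Y. Bresler, M. Jansson, Model selection with covariance matching based non-negative Lasso, Signal Process. (2020).

[2] P. Pal, P. P. Vaidyanathan, Pushing the limits of sparse support recovery using correlation information, IEEE Trans. Signal Process. 63 (3) (2015) 711–726.

[3] B. Ottersten, P. Stoica, R. Roy, Covariance matching estimation techniques for array signal processing applications, Digit. Signal Process. 8 (3) (1998) 185–210.

[4] K. Lee, Y. Bresler, M. Junge, Subspace methods for joint sparse recovery, arXiv:1004.3071.

[5] A. Fengler, S. Haghighatshoar, P. Jung, G. Caire, Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver, arXiv:1910.11266.

[6] A. Fengler, P. Jung, On the restricted isometry property of centered self Khatri–Rao products, arXiv:1905.09245.

[7] L. Ramesh, C. R. Murthy, H. Tyagi, Sample-measurement tradeoff in support recovery under a subgaussian prior, arXiv:1912.11247.

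[8] G. Raskutti, M. J. Wainwright, B. Yu, Restricted eigenvalue properties for correlated Gaussian designs, J. Mach. Learn. Res. 11 (2010) 2241–2259.

[9] A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan, Smoothed analysis of tensor decompositions, in: Proc. STOC, 2014.

[10] A. Bhaskara et al., New tools for smoothed analysis: least singular value bounds for random matrices with dependent entries, arXiv:2405.01517.

[11] T. Zhang, Multi-stage convex relaxation for feature selection, Bernoulli 19 (5B) (2013) 2277–2293.

[12] J. Jia, K. Rohe, Preconditioning to comply with the irrepresentable condition, arXiv:1208.5584.

[13] D. Ćevid, P. Bühlmann, N. Meinshausen, Spectral deconfounding via perturbed sparse linear models, J. Mach. Learn. Res. 21 (2020).

[14] Q. Wu, K. M. Wong, UN-MUSIC and UN-CLE: an application of generalized correlation analysis to the estimation of the direction of arrival of signals in unknown correlated noise, IEEE Trans. Signal Process. 42 (9) (1994).

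[15] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[16] D. Haussler, E. Welzl, $\varepsilon$-nets and simplex range queries, Discrete Comput. Geom. 2 (1987) 127–151.
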